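\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\PM}{\texttt{PM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}

\title{A Sampling Theorem for Non-Stationary Bandits\\ with Gaussian Temporal Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandits with AR-1 rewards incur positive regret per round against the best arm of each round. We ask which temporal structures allow this regret to vanish, and answer the question for independent stationary Gaussian arms with arbitrary means and spectral densities. Let $W_i$ be the fraction of frequencies at which the spectral density of arm $i$ is positive, and let $p_i$ be the probability that arm $i$ is best. Zero per-round regret is attainable if and only if $W_i\le p_i$ for every $i$. Thompson sampling attains it whenever the inequalities are strict, although the best arm changes at a linear rate. For correlated arms, the criterion becomes a system of rank inequalities of Slepian--Wolf type. The threshold also decides whether the regret of high-order auto-regressive bandits tends to zero with their innovation variance. For low-frequency rewards, the total regret over an infinite horizon is finite below the threshold, and it grows linearly above it.
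\end{abstract}

\section{Introduction}

In a non-stationary multi-armed bandit, the natural benchmark pulls the best arm in every round. Sublinear regret against this benchmark is usually obtained by assuming that the environment changes by a sublinear amount \citep{besbes}. Demand, prices and channel qualities do not behave in this way. They keep changing, but they can be forecast from their past.

\citet{chen} model such rewards by auto-regressive (AR) processes. For truncated AR-1 rewards with parameter $\alpha$ near one and noise level $\sigma$, they bound the per-round steady state regret above and below by $\alpha^2\sigma^2$, up to logarithms and powers of the number of arms. They treat higher orders numerically and call for a study of other temporal structures. Their bounds suggest a general principle: if every arm is easy to forecast, then the best arm is easy to track.

This paper determines when that principle holds. A forecaster sees the whole past of an arm, whereas a bandit algorithm sees only the rounds in which it pulled the arm. This creates two difficulties.
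\begin{enumerate}
\item An algorithm with vanishing regret can spend only a vanishing fraction of its rounds on inferior arms. It must therefore track each arm using essentially only the rounds in which that arm is best, and it must find those rounds from its own forecasts.
\item Frequent observations need not give good forecasts. If the even and odd rounds of each arm are independent, then alternating between two arms reveals nothing about the missed rewards. An adaptive algorithm might settle into such a pattern, or a much less regular one.
\end{enumerate}
Our goal is to show that \emph{the first difficulty imposes a sharp limit on the bandwidth of each arm, and the second can always be overcome}.

\subsection{Main Contributions}

Theorem~\ref{thm:main} states that independent Gaussian arms admit zero steady state regret exactly when each arm's bandwidth is at most its probability of being best. For $k$ identically distributed arms, the bandwidth must be at most $1/k$. The spectral densities need no regularity, and the case of equality is included. For correlated arms driven by independent factors, there is one inequality for each set of arms. Thompson sampling, with no forced exploration, has zero steady state regret whenever all the inequalities are strict.

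Corollary~\ref{cor:ar} transfers the threshold to AR models whose spectral densities converge while their innovation variances vanish. If the limit satisfies the criterion, the optimal regret tends to zero. Otherwise it stays bounded away from zero, although each arm becomes perfectly predictable from its full past. Theorem~\ref{thm:rate} gives rates for low-frequency rewards, with no dependence on the AR order.

For example, take identically distributed arms whose spectrum is flat on the periods of at least ten rounds and zero elsewhere. With four arms, the total expected regret over an infinite horizon can be kept finite. With five, it can be kept sublinear. With six, it is linear for every algorithm.

\subsection{Related Work}

Steady state regret was studied for Brownian rewards by \citet{slivkins} and for AR-1 rewards by \citet{chen}. \citet{grunewalder} give upper bounds for Gaussian arms with slowly decaying covariance. \citet{min} bound the per-round regret of Thompson sampling through the entropy rate of the best arm. That rate is positive in our model, so their bound does not detect the threshold. \citet{liu} show that Thompson sampling can explore too much in changing environments. Our result shows that it nevertheless attains the threshold for zero regret, except possibly on the boundary.

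The closest work is that of \citet{bardou}, on time-varying Bayesian optimization with a fixed positive observation noise. They prove linear regret whenever the temporal spectrum has a continuous part, and sublinear regret, under mild conditions, when it is purely atomic. They point out that their lower bound disappears for band-limited objectives when the noise is removed. We resolve the noiseless and vanishing-noise problems for finitely many arms, and find that continuous spectra fall on both sides of a threshold.

The necessity of sampling at a rate equal to the measure of the spectrum goes back to \citet{landau}, and our lower bound adapts his eigenvalue count. Sampling sets that work for many spectra, prediction from an incomplete past, and completeness of random exponentials are studied by \citet{ou08,ou19} and \citet{ghosh}. There the sampling times do not depend on the signal; here they do. The integrated ranks in our criterion are the information dimension rates of \citet{geiger}, and the inequalities have the form of those of \citet{slepian}.

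The proofs use several classical ideas. Lemma~\ref{lem:tail} rests on the independence of zero-entropy and Bernoulli systems \citep{pinsker}, which we derive by the entropy argument of \citet{russo}. Lemma~\ref{lem:count} uses von Neumann dimension, together with small translations of the spectrum in the manner of \citet{amrein}.

\section{Preliminaries}

\textbf{Rewards.} Write $\T=\mathbb R/\Z$ and $e(x)=\exp(2\pi\mathrm i x)$, and let $|\cdot|$ denote Lebesgue measure on $\T$. There are $k\ge2$ arms, with reward vector
\[
R(t)=\mu+AZ(t),\qquad t\in\Z .
\]
Here $\mu\in\mathbb R^k$, and $A\in\mathbb R^{k\times d}$ has distinct rows. The factors $Z_1,\dots,Z_d$ are independent, centered, stationary real Gaussian processes with nonzero spectral densities $f_l\in L^1(\T)$, so that $\E Z_l(t)Z_l(0)=\int e(t\theta)f_l(\theta)\,d\theta$. \emph{Independent arms} means that $A$ is the identity. This case includes stable, untruncated AR processes of every order. The best arm $I_t^\star=\arg\max_iR_i(t)$ is almost surely unique. We put
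\[
V=\max_i\Var R_i(0),\quad V_0=\min_{i\ne j}\Var\big(R_i(0)-R_j(0)\big),\quad b^2=\E\big(\max_iR_i(0)-\min_iR_i(0)\big)^2 .
\]

\textbf{Feedback structure and goal.} An algorithm knows the law of $R$. In round $t\ge1$ it chooses $I_t$ from its history and an independent random seed, and observes $R_{I_t}(t)$. We call a pair $(i,t)$ a \emph{cell}. By induction on the rounds, the conditional law of $R$ given the seed and the history is the Gaussian law obtained by treating the pulled cells as fixed in advance. In particular, the posterior variance $v_i(t)$ of $R_i(t)$ before round $t$ depends only on $I_1,\dots,I_{t-1}$.

\begin{definition}[Steady state regret]
For an algorithm $\mathcal A$, let $\reg(t)=\max_iR_i(t)-R_{I_t}(t)$ and
$\overline{\reg}_{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\reg(t)$.
\end{definition}

\citet{chen} use the one-step forecasts $r(t)=\E[R(t)\mid R(s),s<t]$ in place of $R(t)$. This lowers the expected regret of each round by at most $\sum_i\sigma_i$, where $\sigma_i^2=\Var(R_i(t)-r_i(t))$. For independent arms, the Szeg\H{o}--Kolmogorov formula \citep{grenander} states that $\sigma_i^2=\exp\int\log f_i$. The two definitions thus agree when every $f_i$ vanishes on a set of positive measure.

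\textbf{Bandwidths and winning probabilities.} Let $p_i=\PP[I_0^\star=i]$, and write $q(J)=\sum_{i\in J}q_i$ for any vector $q$. Let $S(\theta)=A\diag(\sqrt{f_l(\theta)})$, and let $S_J$ consist of its rows indexed by $J$.

\begin{definition}[Admissibility]
The \emph{bandwidth} of $J\subseteq[k]$ is
\[
W(J)=\int_\T\big(\rank S(\theta)-\rank S_{[k]\setminus J}(\theta)\big)\,d\theta .
\]
A probability vector $q$ is \emph{admissible} if $q(J)\ge W(J)$ for all $J$. It is \emph{strictly admissible} if $q(J)>W(J)$ for all nonempty $J$.
\end{definition}

For independent arms, $W(J)=\sum_{i\in J}W_i$, where $W_i=|E_i|$ and $E_i=\{f_i>0\}$. In general, let $B_i$ be the set of $\theta$ at which row $i$ of $S(\theta)$ is outside the span of the earlier rows. The rows with $\theta\in B_i$ form a basis of the row space. Hence
\begin{equation}\label{eq:basis}
\sum_{j\in J}|B_j|\ge W(J),\qquad\text{with equality when }J=\{i,\dots,k\}.
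\end{equation}

\begin{theorem}[Sampling theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For independent arms, some algorithm has $\overline{\reg}_{\mathcal A}=0$ if and only if $W_i\le p_i$ for all $i$.
\item[(b)] For general $A$ with $W([k])\ne1$, some algorithm has $\overline{\reg}_{\mathcal A}=0$ if and only if $p$ is admissible.
\item[(c)] If $p$ is strictly admissible, Thompson sampling has $\overline{\reg}_{\mathcal A}=0$.
\end{enumerate}
\end{theorem}

The exclusion in (b) is necessary. If $R=(Z_1,-Z_1)$ and $f_1>0$ almost everywhere, then $p$ is admissible and every pull reveals $Z_1(t)$. Zero regret is then possible exactly when $\int\log f_1=-\infty$.

\section{Regret Lower Bound}\label{sec:lower}

Let $\Pi_J(\theta)$ be the orthogonal projection onto $\ker S_{[k]\setminus J}(\theta)$, and put $F_J=S\Pi_JS^\top$. This is the spectral density of the part of the rewards that the arms outside $J$ do not reveal. It satisfies $\int\rank F_J=W(J)$. Below, the minimum of a matrix and a number is taken eigenvalue by eigenvalue.

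\begin{theorem}[Regret lower bound]\label{thm:lower}
If $p(J)<W(J)$, then for some $\vartheta>0$,
\[
\kappa:=\int_\T\tr\min\big(F_J(\theta)/\vartheta,1\big)\,d\theta-p(J)>0 .
\]
Whenever $\kappa>0$, every algorithm satisfies $\sum_{t\le T}\E\,\reg(t)\ge cT$ for every $T$. The constant $c>0$ depends only on $k$, $\vartheta$, lower bounds on $\kappa,V_0$, and upper bounds on $V,b$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. An algorithm with small regret makes about $p(J)T$ pulls in $J$, while these arms have about $W(J)T$ degrees of freedom of their own. Many unobserved rewards therefore remain uncertain even in hindsight, and some of them exceed the reward collected.

\section{Algorithm \PM}

A \emph{rule} is a measurable map $\pi$ from reward vectors to distributions on $[k]$. It describes an oracle that sees the current rewards. Its pull frequencies and its loss are
\[
q^\pi=\E\,\pi(R(0)),\qquad \loss(\pi)=\E\big[\max_iR_i(0)-\langle\pi(R(0)),R(0)\rangle\big].
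\]
The probability matching algorithm \PM{} applies a rule to a posterior sample.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm \PM.} \emph{Input:} rules $\pi^0,\pi^1$ and a periodic schedule $c_t\in\{0,1\}$.

In each round $t=1,2,\dots$:
\begin{enumerate}
\item Draw $\widetilde R(t)$ from the posterior law of $R(t)$ given the history.
\item Pull $I_t\sim\pi^{c_t}(\widetilde R(t))$ and observe $R_{I_t}(t)$.
\end{enumerate}
\end{minipage}}
\end{center}

We write $\PM(\pi)$ when $c\equiv0$ and $\pi^0=\pi$. For the rule $\pi^\star=\arg\max$, this is Thompson sampling \citep{thompson}. The second rule is needed only at the threshold itself.

\textbf{Regret and posterior variance.} Given the history, $\widetilde R(t)$ and $R(t)$ are independent and identically distributed. Thus they have the same unconditional law, and $\E\|\widetilde R(t)-R(t)\|^2=2\sum_i\E v_i(t)$. Replacing $R_{I_t}(t)$ by $\widetilde R_{I_t}(t)$ gives
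\begin{equation}\label{eq:decomp}
\E\,\reg(t)\le\loss(\pi^{c_t})+\Big(2\sum_i\E v_i(t)\Big)^{1/2}.
\end{equation}

\textbf{Restarting.} The infimum $\rho=\inf_{\mathcal A}\overline{\reg}_{\mathcal A}$ is attained. Indeed, choose algorithms $\mathcal A_j$ with average regret at most $\rho+1/j$ over horizons $n_j$. In stage $j$, run $\mathcal A_j$ afresh in one or more epochs of length $n_j$, until the elapsed time exceeds $jn_{j+1}$. By stationarity each epoch obeys its bound, and the current unfinished epoch is a vanishing fraction of the elapsed time.

\section{Regret of Algorithm \PM}\label{sec:upper}

The main upper bound says that bandit feedback suffices to imitate any oracle whose pull frequencies are strictly admissible.

\begin{theorem}\label{thm:pm}
If $q^\pi$ is strictly admissible, then under $\PM(\pi)$ we have $\frac1T\sum_{t\le T}\sum_i\E v_i(t)\to0$. Consequently $\overline{\reg}_{\PM(\pi)}\le\loss(\pi)$.
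\end{theorem}

\begin{corollary}\label{cor:price}
If $W([k])<1$, some algorithm has
$\overline{\reg}_{\mathcal A}\le\inf\{\loss(\pi):q^\pi\text{ is admissible}\}$.
\end{corollary}

\begin{proof}
By \eqref{eq:basis}, the vector $q_i^\circ=|B_i|+(1-W([k]))/k$ is strictly admissible. If $q^\pi$ is admissible, then Theorem~\ref{thm:pm} applies to $(1-\epsilon)\pi+\epsilon q^\circ$, whose loss is at most $\loss(\pi)+\epsilon b$. Let $\epsilon\to0$ and use restarting.
\end{proof}

When $W_i=p_i$ for all $i$, no rule gives every arm a surplus of pulls. We instead give one arm a small surplus most of the time, and give the others a large surplus in rare, long bursts. Appendix~\ref{app:critical} shows that this suffices.

\begin{theorem}\label{thm:critical}
Suppose the arms are independent and $W_i=p_i$ for all $i$. Then suitable inputs make $\overline{\reg}_{\PM}$ arbitrarily small.
\end{theorem}

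\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity in (a) and (b) is Theorem~\ref{thm:lower}. Part (c) is Theorem~\ref{thm:pm} with $\pi=\pi^\star$. If $p$ is admissible, then $W([k])\le1$. When $W([k])<1$, Corollary~\ref{cor:price} gives zero regret. When $W([k])=1$ and the arms are independent, $W_i=p_i$ for all $i$, and Theorem~\ref{thm:critical} with restarting gives zero regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:pm}}\label{sec:proof}

Step 1 passes to a stationary limit of the algorithm. Step 2 shows that, given the remote past, each arm is pulled with its prescribed frequency. Step 3 bounds the rate of pulls among the cells that the remote past leaves undetermined. Step 4 compares the two rates and finds that there are no such cells. The first three steps allow any periodic schedule.

\medskip
\textbf{Step 1: Stationary limits.} For $a\in\{0,1\}$ and $t\in\Z$, draw oracle pulls $O_t^a\sim\pi^a(R(t))$ with fresh randomness. Write $X_t=(I_t,c_t)$.

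\begin{definition}[Matched law]
A shift-invariant law of $(X_t,O_t^0,O_t^1)_{t\in\Z}$ is \emph{matched} if each process $O^a$ has the law just described and
\begin{equation}\label{eq:match}
\E\big[\varphi\,\one\{c_0=a\}\big(\one\{I_0=i\}-\one\{O_0^a=i\}\big)\big]=0
\end{equation}
for all $a,i$ and all functions $\varphi$ of finitely many $X_t$ with $t<0$.
\end{definition}

The alphabet is finite, so the matched laws form a weakly compact set. Let $\bar v_i$ be the variance of $R_i(0)$ given the rewards in the cells $(I_t,t)$, $t<0$. Here and below, these cells are treated as fixed when a variance is computed. Thus $\bar v_i$ is a function of $I$ alone. It is the decreasing limit of the variances $\bar v_i^{(m)}$ that use only the last $m$ cells, so it is upper semicontinuous.

\begin{lemma}\label{lem:limit}
For any input of \PM{} there is a matched law $\nu$, under which $c$ is a uniformly random shift of the schedule, such that
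$\limsup_T\frac1T\sum_{t\le T}\sum_i\E v_i(t)\le\sum_i\E_\nu\bar v_i$.
\end{lemma}

\begin{proof}
Set $I_t=1$ for $t\le0$. Let $\nu_T$ be the law of the run seen from a uniformly random round in $[T]$. Choose horizons that attain the limit superior and along which $\nu_T$ converges to some $\nu$. This limit is shift-invariant. Given the history, $I_t$ and $O_t^{c_t}$ have the same law, so \eqref{eq:match} holds under $\nu_T$ and hence under $\nu$. For $t>m$, discarding all but the last $m$ observations can only increase $v_i(t)$. The limit superior is therefore at most $\sum_i\E_\nu\bar v_i^{(m)}$. Let $m\to\infty$.
\end{proof}

\textbf{Step 2: Pull frequencies given the remote past.} Let $\mathcal T=\bigcap_m\sigma(X_t:t<-m)$. We have no mixing estimate for the algorithm, so $\mathcal T$ may be nontrivial. Nevertheless, it cannot bias the pulls.

\begin{lemma}\label{lem:tail}
Under a matched law for which $c_0$ is $\mathcal T$-measurable up to null sets, $\PP[I_0=i\mid\mathcal T]=q_i^{\pi^{c_0}}$ almost surely.
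\end{lemma}

The proof is in Appendix~\ref{app:main}.

\medskip
\textbf{Step 3: Counting unresolved cells.} Fix any stationary law of $X$.

\begin{definition}[Unresolved cells]
Let $U_L$ be the set of cells $(i,t)$ such that $R_i(t)$ has positive variance given the rewards in the cells $(I_s,s)$, $s<t-L$. Put
\[
U=\bigcup_{L\ge1}U_L,\qquad U^i=\{t:(i,t)\in U\},\qquad u_i=\PP[0\in U^i].
\]
\end{definition}

The union is increasing, so $\{0\in U^i\}\in\mathcal T$. Also $\E\bar v_i\le Vu_i$.

We count these cells by von Neumann dimension. Call a closed subspace of $\ell^2(\Z;\mathbb C^d)$, or a bounded operator between spaces of this kind, \emph{covariant} if it depends measurably on $X$ and is shifted when $X$ is shifted. Define
\[
\dim\mathcal K=\E\tr P_{\mathcal K}(0,0),
\]
where $P_{\mathcal K}(s,t)$ are the blocks of the orthogonal projection onto $\mathcal K$. This is monotone in $\mathcal K$. For a covariant partial isometry $Q$, stationarity gives $\sum_t\E\|Q(t,0)\|_F^2=\sum_t\E\|Q(0,t)\|_F^2$. Its initial and final spaces therefore have equal dimension. Applying this to the polar decomposition of $GP_{\mathcal K}$ gives, for covariant $G$,
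\begin{equation}\label{eq:rank}
\dim\mathcal K=\dim(\mathcal K\cap\ker G)+\dim\overline{G\mathcal K}.
\end{equation}
All subspaces below are built from countably many measurable vectors by spans and orthogonal complements, so their projections are measurable by Gram--Schmidt. The polar part of an operator $B$ is measurable as the strong limit of $B(B^*B+\epsilon)^{-1/2}$.

Write $\hat g(\theta)=\sum_tg(t)e(-t\theta)$. For $B\subseteq\T$, define
\begin{equation}\label{eq:Lambda}
\Lambda_i(B)=\dim\{g\in\ell^2(\Z):\ g=0\text{ off }U^i,\ \hat g=0\text{ off }B\}.
\end{equation}
The $(0,0)$ entry of the projection onto this space is at most $|B|$, and it vanishes unless $0\in U^i$. Hence
\begin{equation}\label{eq:uncertainty}
\Lambda_i(B)\le u_i|B|.
\end{equation}

\begin{lemma}\label{lem:count}
For every stationary law of $X$ and every ordering of the arms,
\[
\sum_i\PP[I_0=i,\ 0\in U^i]\le\sum_i\Lambda_i(B_i).
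\]
For independent arms, $\PP[I_0=i,\ 0\in U^i]\le\Lambda_i(E_i)$ for each $i$.
\end{lemma}

The proof is also in Appendix~\ref{app:main}. For each pull in $U$, it constructs a signal supported in $U$ that vanishes at all earlier pulls but not at this one. These signals are linearly independent, and their spectra are only slightly larger than the original one.

\medskip
\textbf{Step 4: Comparing the two rates.} Let $q=q^\pi$ be strictly admissible, and take $\nu$ from Lemma~\ref{lem:limit}. Order the arms so that $u_1\le\dots\le u_k$, and put $u_0=0$. Lemmas~\ref{lem:tail} and~\ref{lem:count} and \eqref{eq:uncertainty} give
\[
\sum_iu_iq_i=\sum_i\PP[I_0=i,\ 0\in U^i]\le\sum_iu_i|B_i| .
\]
Summing by parts and using the equality case of \eqref{eq:basis}, we obtain
\[
\sum_{i=1}^k(u_i-u_{i-1})\big(q(\{i,\dots,k\})-W(\{i,\dots,k\})\big)\le0 .
\]
Each first factor is nonnegative and each second factor is positive. Thus all $u_i$ vanish, and so do all $\E_\nu\bar v_i$. Lemma~\ref{lem:limit}, \eqref{eq:decomp} and Jensen's inequality finish the proof. \qed

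\section{Application to High-Order AR Processes}

Stable AR spectral densities are dense in $L^1$ among all spectral densities. To see this, approximate by a positive continuous even $f$, approximate $1/f$ by a positive cosine polynomial, and apply Fej\'er--Riesz factorization. Every independent-arm instance is therefore a limit of AR instances.

\begin{corollary}\label{cor:ar}
Consider independent arms with fixed means and spectral densities $f_i^{(n)}\to f_i$ in $L^1$, where $f_i\ne0$ and $\int\log f_i=-\infty$. Let $W_i,p_i$ refer to the limit, and let $\rho_n$ be the optimal steady state regret of instance $n$, against either our benchmark or that of \citet{chen}. Then all innovation variances tend to zero, and
\[
\rho_n\to0\ \text{ if }W_i\le p_i\text{ for all }i,\qquad \liminf_n\rho_n>0\ \text{ otherwise.}
\]
\end{corollary}

\begin{proof}
The innovation variance is an infimum, over finite linear predictors, of continuous functions of $f\in L^1$. It is thus upper semicontinuous, and it tends to zero here. Hence the difference between the two benchmarks vanishes.

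Suppose $W_i\le p_i$ for all $i$. By Theorem~\ref{thm:main}, some algorithm has average regret at most $\epsilon$ on the limit instance over some horizon $T$. The covariance of $(R(t))_{t=1}^T$ in that instance is nonsingular, because a nonzero trigonometric polynomial has finitely many zeros. The laws of this vector therefore converge in total variation, with bounded second moments. Restarting the same algorithm every $T$ rounds gives $\rho_n\le2\epsilon$ for large $n$.

If $W_i>p_i$, apply Theorem~\ref{thm:lower} with $J=\{i\}$. For fixed $\vartheta$, the quantity $\kappa=\int\min(f_i/\vartheta,1)-p_i$ is continuous under $L^1$ convergence, as are $V$, $V_0$ and $b$.
\end{proof}

So for every $k\ge2$, no bound on the regret of unit-variance AR bandits can both vanish with the innovation variance and hold for all orders. Taking $f_i^{(n)}=f_i+1/n$ shows that the same threshold governs vanishing observation noise.

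\section{Extension on Rates for Low-Frequency Rewards}\label{sec:rate}

The compactness argument above gives no rate. When most of the power lies at low frequencies, a rate follows from greedy play subject to quotas. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
For all $k\ge2$, $M\ge1$ and $\eta>0$ there are $C,\gamma>0$ with the following property. Suppose the arms are independent, with $|\mu_i|\le M$, $f_i\le M$ and $\int f_i\ge1/M$. Suppose also that there are numbers $0\le w_i\le p_i-2\eta$ with
\[
\int_{w_i/2<|\theta|\le1/2}f_i(\theta)\,d\theta\le\zeta^2\qquad\text{for all }i.
\]
Then some algorithm has $\overline{\reg}_{\mathcal A}\le C\zeta^\gamma$. If $\zeta=0$, some algorithm has $\sum_{t=1}^\infty\E\,\reg(t)\le C$.
\end{theorem}

\section{Conclusion and Future Directions}

For independent Gaussian arms with spectral densities, the best arm can be tracked at no steady state cost exactly when each arm wins at least as often as its bandwidth requires. Several questions remain. Above the threshold, Theorem~\ref{thm:lower} and Corollary~\ref{cor:price} do not determine the optimal regret. We have not optimized $\gamma$, or decided whether unmodified Thompson sampling succeeds on the boundary. Our results also assume a known Gaussian law, and they do not cover singular spectra or factors that enter different arms with different lags.

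\appendix

\section{Missing Proof of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As $\vartheta\downarrow0$, the integral defining $\kappa$ increases to $W(J)$. This proves the first assertion.

\textbf{Step 1: Variance in hindsight.} Realize $R=\mu+R'+R''$, where $R'$ and $R''$ are independent stationary Gaussian processes with spectral densities $F_J$ and $SS^\top-F_J$. The coordinates of $R'$ outside $J$ vanish. Let $\mathcal G$ be generated by $R''$, the seed and the history through round $T$. Let $N$ be the number of pulls in $J$.

Let $K$ be the covariance of $(R'(t))_{t=1}^T$. Given $\mathcal G$, this vector is Gaussian with a covariance $\Sigma$ such that $\rank(K-\Sigma)\le N$. Let $K^\vartheta$ be the block Toeplitz matrix with symbol $\min(F_J,\vartheta)$. Then $K^\vartheta\preceq K$, and the eigenvalues of $K^\vartheta$ lie in $[0,\vartheta]$. With eigenvalues in decreasing order, Weyl's inequalities give
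\[
\tr\Sigma\ge\sum_{j>N}\lambda_j(K)\ge\tr K^\vartheta-\vartheta N=\vartheta\big(T(\kappa+p(J))-N\big).
\]
Let $\tau$ be an independent uniform round in $[T]$, and put $\epsilon=\PP[I_\tau\ne I_\tau^\star]$. Since $\E N\le T(p(J)+\epsilon)$,
\begin{equation}\label{eq:hindsight}
\E\sum_j\Var(R_j(\tau)\mid\mathcal G,\tau)\ge\vartheta(\kappa-\epsilon).
\end{equation}

\textbf{Step 2: From variance to regret.} Suppose first that $\epsilon\ge\kappa/2$. Some two rewards lie within $y$ of each other with probability at most $k^2y/\sqrt{V_0}$. Taking $y=\kappa\sqrt{V_0}/(4k^2)$ gives $\E\,\reg(\tau)\ge y\kappa/4$.

Otherwise, let $v\le V$ be the largest conditional variance in \eqref{eq:hindsight}, attained at arm $j$, and put $a=\vartheta\kappa/(4k)$. Then $\E v\ge2a$, so $\PP[v\ge a]\ge a/V$. Given $(\mathcal G,\tau)$, the collected reward is known. Hence $R_j(\tau)-R_{I_\tau}(\tau)$ is conditionally Gaussian with variance $v$ and a mean $m$ satisfying $\E m^2\le b^2$. Put $x=b\sqrt{2V/a}$. By Markov's inequality, $v\ge a$ and $|m|\le x$ hold together with probability at least $a/(2V)$. For a standard normal $\xi$, it follows that
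\[
\E\,\reg(\tau)\ge\frac a{2V}\,\E(\sqrt a\,\xi-x)_+>0 .\qedhere
\]
\end{proof}

\section{Missing Proof of Section~\ref{sec:upper}}\label{app:critical}

We first study near-equality in \eqref{eq:uncertainty}. For a stationary random set $U\subseteq\Z$, put $u=\PP[0\in U]$ and define $\Lambda$ by \eqref{eq:Lambda} with $U$ in place of $U^i$. Densities of sets of integers are taken along symmetric intervals.

\begin{lemma}\label{lem:rigid}
Let $E\subset\T$ with $0<|E|<1$. There is an integer $m\ge1$ such that, for every $\beta\in(0,1)$, some $\delta>0$ has the following property. Every stationary random set $U$ satisfying (i) and (ii) has $u\le\beta$.
\begin{enumerate}
\item[(i)] $u|E|-\Lambda(E)\le\delta$.
\item[(ii)] With probability at least $1-\delta$, the set $\Z\setminus U$ has lower relative density at least $\beta/2$ in every residue class modulo $m$.
\end{enumerate}
\end{lemma}

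\begin{proof}
Put $D(B)=u|B|-\Lambda(B)\ge0$. Multiplication by $e(yt)$ preserves supports, so $D(B+y)=D(B)$. Apply \eqref{eq:rank}, with $G$ the Fourier projection onto $B\setminus B'$, to the spaces defining $\Lambda(B)$ and $\Lambda(B\cup B')$. The first image is contained in the second, so
\begin{equation}\label{eq:super}
\Lambda(B)-\Lambda(B\cap B')\le\Lambda(B\cup B')-\Lambda(B')\le|B\setminus B'| .
\end{equation}
Thus $D(B\cup B')+D(B\cap B')\le D(B)+D(B')$. In particular, $D$ is subadditive under both unions and intersections.

The function $\Psi(\theta)=|E\cap(E+\theta)|$ is continuous and has integral $|E|^2<|E|$. It equals $|E|$ exactly on the group of translations that preserve $E$ up to null sets. This is a proper closed subgroup of $\T$, say $\frac1m\Z/\Z$. Choose $\lambda<|E|$ such that $|\{\Psi=\lambda\}|=0$ and
\[
H:=\{\Psi>\lambda\}\subseteq\tfrac1m\Z+\big[-\tfrac\beta{8m},\tfrac\beta{8m}\big].
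\]
Then $|H|>0$. For $y$ uniform on $-E$, we have $\PP[\theta\in E+y]=\Psi(\theta)/|E|$. Take $n$ independent translates of this kind, and let $H'$ be the set of points covered more than $n\lambda/|E|$ times. The law of large numbers gives $\E|H\triangle H'|\to0$. Fix a realization with $|H\triangle H'|\le\beta|H|/2$. It is a finite union of finite intersections of translates of $E$. Hence $D(H')\le CD(E)$, where $C$ depends only on $E$ and $\beta$.

Next, on the event in (ii), any $g\in\ell^2$ supported in $U$ with spectrum in $H$ is zero. Indeed, for each residue $s$, the sequence $n\mapsto g(s+mn)$ has spectrum in $[-\beta/8,\beta/8]$. It extends to an entire function bounded by a constant times $\exp(\pi\beta|\operatorname{Im}z|/4)$. If this function is nonzero, Jensen's formula bounds its zero-counting function $\mathsf n$ by
\[
\int_1^r\frac{\mathsf n(x)}x\,dx\le\frac{\beta r}2+O(\log r).
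\]
But (ii) gives $\mathsf n(x)\ge(\beta-o(1))x$, a contradiction. Therefore $\Lambda(H)\le\delta$.

Finally, \eqref{eq:super} gives $\Lambda(H')\le\Lambda(H)+|H'\setminus H|$, so
\[
u|H|\le D(H')+\Lambda(H')+|H\setminus H'|\le(C+1)\delta+\beta|H|/2 .
\]
Take $\delta=\beta|H|/(2C+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Note that $0<p_i<1$. Fix $\beta<1$ with $1/\beta$ an integer, and let $0<\epsilon\le\beta$. The rule $\pi^0$ pulls arm $1$ with probability $\epsilon$ and otherwise follows $\pi^\star$. The rule $\pi^1$ pulls each arm $i\ge2$ with probability $p_i/(1-p_1)$. Their frequencies $q^0,q^1$ satisfy
\[
q_1^0>p_1,\qquad q_i^0\ge p_i-\epsilon,\quad q_i^1\ge p_i+p_1p_i\quad(i\ge2).
\]
The schedule has period $N$ and equals $1$ on $\beta N$ consecutive rounds of each period. We require $\beta N$ to be a multiple of each integer $m_i$ that Lemma~\ref{lem:rigid} assigns to $E_i$. Let $\nu_N$ be the law from Lemma~\ref{lem:limit}. Periodicity makes $c_0$ measurable with respect to $\mathcal T$.

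\textbf{Arms $i\ge2$.} Under $\nu_N$, Lemmas~\ref{lem:tail} and~\ref{lem:count} give $\E[q_i^{c_0}\one\{0\in U^i\}]\le\Lambda_i(E_i)$. Since $p_i=|E_i|$, this implies
\[
\big(u_i|E_i|-\Lambda_i(E_i)\big)+p_1p_i\,\PP[0\in U^i,\ c_0=1]\le\epsilon .
\]
Both terms are nonnegative. By the ergodic theorem and Markov's inequality, $U^i\cap\{t:c_t=1\}$ has density at most $\beta/(2m_i)$, except with probability at most $2m_i\epsilon/(\beta p_1p_i)$. The set $\{t:c_t=1\}$ has relative density $\beta$ in each residue class modulo $m_i$. So both hypotheses of Lemma~\ref{lem:rigid} hold once $\epsilon$ is small, uniformly in $N$. Fix such an $\epsilon$. Then $\E_{\nu_N}\bar v_i\le\beta V$ for all $i\ge2$ and all permitted $N$.

\textbf{Arm $1$.} Let $\nu$ be a subsequential limit of $\nu_N$ as $N\to\infty$. It is matched, $c$ is almost surely constant under it, and $\PP_\nu[c_0=1]=\beta$. Conditioning $\nu$ on the invariant event $\{c\equiv0\}$ gives a stationary law. For that law, Lemmas~\ref{lem:tail} and~\ref{lem:count} and \eqref{eq:uncertainty} give $q_1^0u_1\le W_1u_1$, so $u_1=0$. Hence $\E_\nu\bar v_1\le\beta V$. By upper semicontinuity, $\E_{\nu_N}\bar v_1\le2\beta V$ for some $N$.

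For this $N$, Lemma~\ref{lem:limit} and \eqref{eq:decomp} give
\[
\overline{\reg}_{\PM}\le2\beta b+\sqrt{2(k+1)\beta V}.
\]
Since $\beta$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:proof}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix $a$ and $i$, and put $q=q_i^{\pi^a}$. Let $Y_0$ be the indicator of an event in $\mathcal T$ on which $c_0=a$, and let $Y_t$ be its shifts. Identity \eqref{eq:match} extends to all bounded functions of $X_{<0}$. It therefore suffices to prove
\begin{equation}\label{eq:indep}
\E\big[Y_0(\one\{O_0^a=i\}-q)\big]=0 .
\end{equation}

\textbf{The process $Y$ has zero entropy.} Write $\mathsf H$ for Shannon entropy and $h=\mathsf H(X_0\mid X_{<0})$. Every $Y_t$ is a function of $X_{<s}$, for every $s$. The pair $(X,Y)$ thus has entropy rate $h$. Moreover,
\[
\mathsf H(X_{1:n},Y_{1:n})\ge\mathsf H(Y_{1:n})+\mathsf H(X_{1:n}\mid X_{\le0})=\mathsf H(Y_{1:n})+nh .
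\]
Hence $\mathsf H(Y_{1:n})=o(n)$.

\textbf{The oracle cannot correlate with $Y$.} Each $Z_l$ is a two-sided moving average of independent standard normals, with the Fourier coefficients of $\sqrt{f_l}$ as weights. So $O^a$ is, in law, a shift-commuting function of an i.i.d.\ sequence. Enlarge the probability space by drawing that sequence from its conditional law given $O^a$.

Let $z_t\in[0,1]$ be the conditional expectation of $\one\{O_t^a=i\}$ given the i.i.d.\ variables within distance $r$ of $t$. Then $\E z_t=q$, and $\epsilon_r:=\E|z_t-\one\{O_t^a=i\}|\to0$ as $r\to\infty$. Along each residue class modulo $2r+1$, the $z_t$ are independent. For fixed $y\in\{0,1\}^n$, put $\Sigma_y=\sum_{t=1}^ny_t(z_t-q)$. H\"older's inequality and Hoeffding's lemma give
\[
\E\exp(\pm\lambda\Sigma_y)\le\exp\big((2r+1)\lambda^2n/8\big).
\]
Let $P$ be the mass function of $Y=Y_{1:n}$. Then $\E[P(Y)e^{\pm\lambda\Sigma_Y}]\le\sum_yP(y)\,\E e^{\pm\lambda\Sigma_y}$. Jensen's inequality yields
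\[
\lambda|\E\Sigma_Y|\le\mathsf H(Y_{1:n})+(2r+1)\lambda^2n/8 .
\]
By stationarity, the left side of \eqref{eq:indep} has absolute value at most
\[
\epsilon_r+\frac{\mathsf H(Y_{1:n})}{\lambda n}+\frac{(2r+1)\lambda}8 .
\]
Let $n\to\infty$, then $\lambda\downarrow0$, then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For nonnegative weights $w=(w_1,\dots,w_d)$ in $L^1(\T)$ and $\phi\in\ell^2(\Z;\mathbb C^d)$, define the \emph{$w$-signal}
\[
(G_w\phi)(t)=\int_\T e(t\theta)\,A\diag\big(\sqrt{w_l(\theta)}\big)\hat\phi(\theta)\,d\theta\in\mathbb C^k .
\]
Its value at each cell is a bounded linear functional of $\phi$. For $w=f$, the Gram matrix of these functionals is the covariance of $R$. Thus a cell has positive variance given a set of cells exactly when some $f$-signal vanishes on that set but not at that cell. In particular, an $f$-signal that vanishes at all pulled cells before some round is supported in $U$.

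\textbf{One signal for each unresolved pull.} Fix $L$ and $0<\delta<1/L$, and put
\[
w_l(\theta)=\sum_{j=0}^Lf_l(\theta-j\delta).
\]
Suppose $(I_t,t)\in U_L$. There is an $f$-signal $g$ that is nonzero at $(I_t,t)$ and vanishes at all pulled cells before $t-L$. It is supported in $U$. Define
\[
g'(n)=g(n)\prod_{s=t-L}^{t-1}\big(e(\delta n)-e(\delta s)\big).
\]
Then $g'$ is supported in $U$, vanishes at every pulled cell before $t$, and is nonzero at $(I_t,t)$. It is a linear combination of the sequences $e(j\delta n)g(n)$ with $0\le j\le L$. Each of these is a $w$-signal, because $f_l(\cdot-j\delta)\le w_l$. So $g'$ is a $w$-signal.

\textbf{A lower bound on the dimension.} Let
\[
\mathcal K=\{\phi\perp\ker G_w:\ G_w\phi\text{ is supported in }U\}.
\]
Let $\mathcal K_t\subseteq\mathcal K$ consist of those $\phi$ whose signal vanishes at all pulled cells before $t$. When $(I_t,t)\in U_L$, evaluation at $(I_t,t)$ is a nonzero functional on $\mathcal K_t$. In that case let $\xi_t\in\mathcal K_t$ be its normalized Riesz representer, and otherwise put $\xi_t=0$. Since $\xi_t\perp\mathcal K_{t+1}$, the nonzero $\xi_t$ are orthonormal. Sending the $t$th basis vector of $\ell^2(\Z)$ to $\xi_t$ defines a covariant partial isometry into $\mathcal K$. Therefore
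\begin{equation}\label{eq:dimlow}
\PP[(I_0,0)\in U_L]\le\dim\mathcal K .
\end{equation}

\textbf{An upper bound on the dimension.} Fix $M>0$, and let
\[
\Theta=\bigcup_l\big(\{w_l>M\}\cup\{w_l>0,\ f_l=0\}\big),\qquad
\mathcal L_0=\{\phi\in\mathcal K:\hat\phi=0\text{ on }\Theta\}.
\]
Applying \eqref{eq:rank} to the Fourier projection onto $\Theta$ gives $\dim\mathcal K\le\dim\mathcal L_0+d|\Theta|$.

Let $\mathcal L_i$ consist of those $\phi\in\mathcal L_0$ whose signal has its first $i$ coordinates identically zero. Then $\mathcal L_k=\{0\}$. On $\mathcal L_{i-1}$, the map $\phi\mapsto(G_w\phi)_i$ is a bounded Fourier multiplier into $\ell^2(\Z)$, with kernel $\mathcal L_i$. Its images are supported in $U^i$. Off $\Theta$, the same weights are positive in $w$ as in $f$, so $A\diag(\sqrt{w_l})$ and $S$ have the same linear relations among their rows. The first $i-1$ coordinates vanish, so the images also have spectrum in $B_i$. By \eqref{eq:rank},
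\[
\dim\mathcal L_{i-1}-\dim\mathcal L_i\le\Lambda_i(B_i).
\]
Summing over $i$ and using \eqref{eq:dimlow}, we get
\[
\PP[(I_0,0)\in U_L]\le\sum_i\Lambda_i(B_i)+d|\Theta| .
\]
Let $M\to\infty$ and then $\delta\to0$. Continuity of translation in $L^1$ shows that $|\Theta|\to0$. Letting $L\to\infty$ proves the first assertion.

The argument did not use that the rows of $A$ are distinct. For independent arms, apply it after replacing every row other than row $i$ by zero. This leaves $U^i$ unchanged, makes $B_i=E_i$, and empties all other $U^j$ and $B_j$. The second assertion follows.
\end{proof}

\section{Missing Proof of Section~\ref{sec:rate}}\label{app:rate}

We first construct a predictor, by the classical method of contour interpolation.

\begin{lemma}\label{lem:predict}
For every $\eta\in(0,1)$ there are $\beta,\kappa\in(0,1)$ with the following property. Let $0\le w\le q-\eta$, $q\le1$ and $m\ge1$. Let $\mathcal S$ be a set of negative integers with $\#(\mathcal S\cap[-r,0))\ge qr-\kappa m$ for $0\le r<m$. For a stationary Gaussian process with spectral density $f$, the variance at time $0$ given the values on $\mathcal S$ is at most
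\[
\beta^{-2}\Big(e^{-2\beta m}\int_\T f+e^{2\pi m}\int_{w/2<|\theta|\le1/2}f\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal S\subset(-m,0)$. Let $\Omega\subset\mathbb C$ be the disc with diameter $[-m,\beta m]$. Its Green function with pole at $0$ is
\[
\mathsf G(z)=\log\Big|\frac{2\beta m-(1-\beta)z}{(1+\beta)z}\Big| .
\]
For $0<y\le1$, we have $\mathsf G(\beta my)\le\log(2/y)$, so $\int_0^{\beta m}\mathsf G\le2\beta m$. Put
\[
g(y)=\mathsf G(-my)=\log\Big(1+\frac{2\beta(1-y)}{(1+\beta)y}\Big),\qquad L=\int_0^1g(y)\,dy .
\]
By Fatou's lemma, $L/\beta\to\infty$ as $\beta\downarrow0$. Choose $\beta$ with $\eta L\ge4\beta$, and then $\kappa<\eta$ with $\int_0^\kappa g\le\beta$. Since $g$ decreases to $g(1)=0$, the counting hypothesis gives
\[
\sum_{s\in\mathcal S}\mathsf G(s)\ge m\int_0^1(qy-\kappa)_+\big(-g'(y)\big)\,dy=mq\int_{\kappa/q}^1g\ge m(qL-\beta).
\]

Let $h$ be the harmonic function in $\Omega$ with boundary values $\pi w|\operatorname{Im}z|$. The function $\pi w|\operatorname{Im}z|$ is subharmonic, vanishes at $0$, and has Riesz measure $w\,dx$ on the real axis. Thus $h(0)=w\int_{-m}^{\beta m}\mathsf G$. The boundary values are Lipschitz, so a harmonic conjugate $\tilde h$ is continuous on $\overline\Omega$.

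Let $\Phi$ be $\exp(h+\mathrm i\tilde h)$ times the Blaschke product of $\Omega$ with simple zeros on $\mathcal S$. Then $|\Phi(z)|=\exp(\pi w|\operatorname{Im}z|)$ on $\partial\Omega$, and
\[
\log|\Phi(0)|=h(0)-\sum_{s\in\mathcal S}\mathsf G(s)\le m(3\beta-\eta L)\le-\beta m .
\]
By the residue theorem,
\[
P(\theta):=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{e(z\theta)\Phi(0)}{z\,\Phi(z)}\,dz=1-\sum_{s\in\mathcal S}a_se(s\theta)
\]
for coefficients $a_s$ that do not depend on $\theta$. The contour has length at most $2\pi m$, and on it $|z|\ge\beta m$ and $|\operatorname{Im}z|\le m$. So $|P(\theta)|\le\beta^{-1}e^{-\beta m}$ for $|\theta|\le w/2$, and $|P(\theta)|\le\beta^{-1}e^{\pi m}$ for $|\theta|\le1/2$. The linear predictor with coefficients $\operatorname{Re}a_s$ has error variance at most $\int|P|^2f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants $c,C>0$ depend only on $k,M,\eta$. Put $q_i=p_i-\eta$, and divide time into blocks. In a block of length $n\ge1/\eta$, arm $i$ has a quota of $\lceil q_in\rceil$ pulls; the quotas sum to at most $n$. In each round, pull the arm with the highest posterior mean among those whose choice leaves all quotas attainable.

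Consider a round $t>m$, and suppose that all blocks so far, including the current one, have length at most $\kappa m/2$. For $r<m$, complete blocks cover at least $r-\kappa m$ rounds of $[t-r,t)$. So arm $i$ was pulled at least $q_ir-\kappa m$ times in that interval. Lemma~\ref{lem:predict} gives, on every history,
\[
v_i(t)\le v:=C\big(e^{-2\beta m}+\zeta^2e^{2\pi m}\big).
\]
If the highest posterior mean does not belong to $I_t^\star$, then either two rewards are within $2y$ of each other or some posterior mean errs by more than $y$. This has probability at most $Cy+kv/y^2$. Taking $y=v^{1/3}$ bounds it by $Cv^{1/3}$.

Next, the best arms satisfy the quotas of a block with probability at least $1-ke^{-cn}$. To see this, put $\chi(x)=\min\{1,(x_i-\max_{j\ne i}x_j)_+/y_0\}$, with the constant $y_0$ small enough that $\E\chi(R(0))\ge p_i-\eta/2$. The number of wins of arm $i$ is at least $\sum_t\chi(R(t))$. This sum is a $C\sqrt n$-Lipschitz function of a Gaussian vector whose covariance has norm at most $M$. Gaussian concentration gives the claim.

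If the best arms satisfy the quotas and always have the highest posterior mean, the algorithm pulls them throughout the block. By the Cauchy--Schwarz inequality, each round of a block starting after round $m$ thus satisfies
\begin{equation}\label{eq:block}
\E\,\reg(t)\le b\big(Cnv^{1/3}+ke^{-cn}\big)^{1/2},\qquad b\le C .
\end{equation}

For small $\zeta>0$, take $m=\lfloor\log(1/\zeta)/(2\pi)\rfloor$ and blocks of length $n=\lfloor\kappa m/2\rfloor$. Then \eqref{eq:block} is at most $C\zeta^\gamma$ for some $\gamma>0$. For larger $\zeta$, the bound follows by increasing $C$.

For $\zeta=0$, give block $j$ length $\lceil1/\eta\rceil+j$, and let $m$ be the number of rounds before that block. Then $m$ grows quadratically in $j$, so \eqref{eq:block} applies for all $j\ge C$ and is at most $Ce^{-cj}$. Multiplying by the block lengths and summing over $j$ gives bounded total regret.
\end{proof}

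\end{document}
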